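# Consistency of Learnable Kernel Density Estimation for Graphs via a Ball of Random Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the $L_1$ consistency theorem for LGKDE, the graph density estimator of Wang, Sun, Ding and Fan. Each Gaussian component of LGKDE is the average, over a random radius, of a normalized count of the sample graphs in one ball. Consistency then follows from the variance of a binomial variable and Jensen's inequality. The argument needs no Taylor expansion, kernel tail estimate or covariance between scales. The theorem as printed omits a uniformity condition, and we show that it is false without one. The condition we use is necessary as well as sufficient, so the proof covers every model in the original setting for which the theorem is true. The same argument gives the companion rate $O(N^{-4/(4+d)})$ under uniform second-order bounds.

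## 1 Introduction

A density estimate on a collection of graphs ranks them by how typical they are, which makes it a natural tool for anomaly detection. LGKDE (Wang et al., 2025) embeds the nodes of each graph with a graph neural network (GNN), compares graphs by maximum mean discrepancy (MMD), and mixes kernel density estimates (KDEs) at several bandwidths.

Our subject is its main guarantee, **the $L_1$ consistency of the multi-scale estimator** (their Theorem 4.1), together with the rate that refines it (their Theorem 4.2). The published proof has three drawbacks: i) it expands the density to second order on a manifold, although consistency needs no derivatives; ii) it estimates a cross term for each pair of bandwidths; and iii) it integrates pointwise limits without justification, and this step can fail.

We remove the kernel from the problem before estimating anything. The contributions are:

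- A three-step proof of consistency under the original bandwidth conditions (Theorem 4.1). It weakens the smoothness of the density to continuity and allows mixture weights learned from the same sample. The whole proof is identity (3) and Appendix B.2.
- A proof that our uniformity condition is forced by the conclusion (Proposition 4.3), and two counterexamples to the literal statement (Section 5).
- Short derivations of the convergence rate (Theorem 4.2) and of consistency with respect to the base measure (Corollary 4.4).

## 2 Related Work

### 2.1 Density Estimation in Euclidean Space

The counting estimator is due to Rosenblatt (1956). Parzen (1962) treated general kernels with an approximate-identity lemma, which splits the kernel integral into near and far parts. Devroye and Wagner (1979) proved $L_1$ consistency without continuity assumptions, and Devroye (1983) obtained exponential bounds under the sharp bandwidth conditions. The standard passage from pointwise to $L_1$ convergence is the argument of Scheffé (1947), which we use only for Corollary 4.4.

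### 2.2 Density Estimation on Manifolds

Pelletier (2005) and Ozakin and Gray (2009) obtained rates governed by the intrinsic dimension, using geodesic and ambient distances respectively. The closest consistency result is that of Wu and Wu (2020), who extend the Devroye–Wagner method to compact submanifolds. Bae and Polonik (2026) give bias expansions and uniform bounds for the Gaussian kernel, also in the compact case. These works prove more than we do in other directions, such as almost sure or uniform convergence. They also have to control integrals of the kernel over the manifold, which our proof avoids.

**Connecting Kernels and Balls.** Writing a decreasing radial kernel as a mixture of ball indicators is classical (Khinchine, 1938; Stein, 1970, Chapter III). Ferraty, Mas and Vieu (2007) and Kim et al. (2019) control kernel moments through ball probabilities, and Assumption 1 of Kim et al. is a bounded version of our condition (U). We claim no novelty for the representation. We apply it to the whole estimator, so that one random radius handles the normalization, the bias and the variance.

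## 3 Methodology

### 3.1 Problem Definition

As in the proof of Wang et al. (2025, Appendix F.2), the GNN parameters are fixed. Let $\rho$ be the resulting MMD distance on the graph space $\mathbb G$, with graphs at distance zero identified. The sample $G_1,\dots,G_N$ is i.i.d. from a law $P$ with density $f$ relative to a base measure $\mu$. For intrinsic dimension $d=d_{\mathrm{int}}$, LGKDE is

$$
\hat f=\sum_{k=1}^M w_k\phi_{h_k},\qquad
\phi_h(G)=\frac1N\sum_{i=1}^N K_h(\rho(G,G_i)),\qquad
K_h(s)=\frac{e^{-s^2/(2h^2)}}{(2\pi)^{d/2}h^d}. \tag{1}
$$

Here $M$ is fixed and the bandwidths $h_k=h_k(N)$ are deterministic. The weights $w_k\ge0$ sum to one and may depend on the sample. The $L_1$ error in the original proof is $\int|\hat f-f|\,dP$.

That proof works on the Riemannian manifold induced by $\rho$, with $\mu$ normalized so that the kernel mass tends to one. We state this setting explicitly.

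**Assumption 3.1 (Setting).**

- **i)** $\mathbb G$ is a smooth Riemannian manifold of dimension $d\ge1$ without boundary, and $\mu$ is its volume measure.
- **ii)** Its geodesic distance $\rho_g$ satisfies $\rho\le\rho_g$, and for each $G$ we have $\rho_g(G,G')/\rho(G,G')\to1$ as $\rho(G,G')\to0$.
- **iii)** The density $f$ is bounded and continuous.

Part ii) includes $\rho=\rho_g$ and also allows chordal distances. The manifold need not be compact, complete or connected.

### 3.2 Overview of the Argument

Let $B(G,r)$ be the closed $\rho$-ball, and let $v(r)=\omega_dr^d$ be the volume of a Euclidean $d$-ball. Define the normalized ball probability and its empirical version:

$$
q_r(G)=\frac{P(B(G,r))}{v(r)},\qquad
\hat q_r(G)=\frac{\#\{i:G_i\in B(G,r)\}}{N\,v(r)}. \tag{2}
$$

For small $r$, the quantity $q_r$ is close to $f$. The count in $\hat q_r$ is binomial, so $\hat q_r$ is close to $q_r$. It remains to see that $\phi_h$ is an average of the $\hat q_r$.

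### 3.3 Random-Radius Representation

Let $\xi$ have the chi distribution with $d+2$ degrees of freedom. Since $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$, its density on $(0,\infty)$ is $(2\pi)^{-d/2}v(t)\,t\,e^{-t^2/2}$. For every $s\ge0$,

$$
\mathbb E\,\frac{\mathbf 1\{s\le h\xi\}}{v(h\xi)}
=\frac1{(2\pi)^{d/2}h^d}\int_{s/h}^\infty te^{-t^2/2}\,dt=K_h(s). \tag{3}
$$

Averaging over $s=\rho(G,G_i)$, and separately taking $s=0$, gives

$$
\phi_h(G)=\mathbb E_\xi\,\hat q_{h\xi}(G),\qquad \mathbb E\,\frac1{v(h\xi)}=K_h(0)\le h^{-d}. \tag{4}
$$

## 4 Theoretical Analysis

This section states the results, and Appendix B proves them. Assumption 3.1 is in force throughout. To integrate pointwise limits we need the $q_r$ to be uniformly integrable:

$$
\lim_{L\to\infty}\ \sup_{r>0}\int_{\{q_r>L\}}q_r\,dP=0. \tag{U}
$$

This is easy to check. If $\mu(B(G,r))\le Cv(r)$ for all $G$ and all $r\le r_0$, then $q_r\le\max\{C\|f\|_\infty,1/v(r_0)\}$ for every $r$, so (U) holds. This covers Euclidean space and every compact manifold on which $\rho_g/\rho$ is bounded.

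**Theorem 4.1 (Consistency).** *Assume (U), and let $h_k\to0$ and $Nh_k^d\to\infty$ for each $k$. Then*

$$
\mathbb E\int|\hat f-f|\,dP\longrightarrow0 .
$$

*In particular, $\hat f\to f$ in $L_1(P)$ in probability.*

The proof is in Appendix B.2. For a rate, the second-order expansions used by Wang et al. must hold uniformly. Let $J_G$ denote the density of $\mu$ in normal coordinates at $G$.

**Theorem 4.2 (Convergence Rate).** *Let $f$ be $C^2$ with bounded Hessian. Suppose there are $r_0,C>0$ such that the injectivity radius exceeds $r_0$, $|J_G(u)-1|\le C|u|^2$ for all $G$ and $|u|\le r_0$, and $\rho_g\le\rho+C\rho^3$ whenever $\rho\le r_0$. Then, for a constant $C'$ independent of $N$ and the bandwidths,*

$$
\mathbb E\int(\hat f-f)^2\,dP\le C'\sum_{k=1}^M\Big(h_k^4+\frac1{Nh_k^d}\Big).
$$

*For $h_k\asymp N^{-1/(4+d)}$, this is $O(N^{-4/(4+d)})$.*

The geometric hypotheses hold, for instance, on every compact manifold with $\rho=\rho_g$. The proof is in Appendix B.3. The next result shows that (U) costs no generality in Theorem 4.1.

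**Proposition 4.3 (Necessity of Uniform Integrability).** *If $\int|\hat f-f|\,dP\to0$ in probability for the bandwidths $h_1=\dots=h_M=N^{-1/(4d)}$, then (U) holds.*

These bandwidths satisfy the conditions of Theorem 4.1. Hence, under Assumption 3.1, **the consistency statement of Wang et al. is true if and only if (U) holds**. The proof is in Appendix B.4.

The $L_1$ norm may also be read with respect to $\mu$. Put $\kappa(h)=\iint K_h(\rho(G,G'))\,d\mu(G')\,dP(G)$, the average kernel mass.

**Corollary 4.4 (Consistency for the Base Measure).** *In place of (U), assume $\kappa(h)\to1$ as $h\to0$. Under the bandwidth conditions of Theorem 4.1, $\mathbb E\int|\hat f-f|\,d\mu\to0$. The assumption holds if $\mu(B(G,r))\le Ce^{Cr}v(r)$ for all $G$ and $r$.*

Since $\kappa(h)=\mathbb E\int\phi_h\,d\mu$, a component $\phi_h$ cannot converge in this sense unless $\kappa(h)\to1$. The proof is in Appendix B.5.

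## 5 Examples on Synthetic Graphs

Both examples use one-node graphs with a feature $x\in(0,\infty)^2$. The encoder is a one-layer ReLU graph convolutional network with identity weight matrix, so the embedding is $x$ itself. With the embedding kernel $e^{-|x-y|^2/2}$, the MMD distance is

$$
\rho(x,y)=\big(2-2e^{-|x-y|^2/2}\big)^{1/2}.
$$

This is increasing in $|x-y|$, is at most $|x-y|$, and is asymptotic to $|x-y|$ at short range. All bandwidths equal $h=N^{-1/5}$.

### 5.1 The Intrinsic Dimension Need Not Be One

Wang et al. state their theorems for general $d_{\mathrm{int}}$, and then argue that $d_{\mathrm{int}}=1$ because distances are scalars. That specialization is not valid in general.

Let $P$ be uniform on $\mathbb G=(1,2)^2$. Here $\rho$ is comparable to the Euclidean distance, so Theorem 4.1 applies with $d=2$. The estimator normalized with $d_{\mathrm{int}}=1$ is $\sqrt{2\pi}\,h$ times this consistent estimator, so it tends to zero in $L_1(P)$. A density of $P$ with respect to any base measure is positive $P$-almost everywhere. No choice of base measure therefore restores consistency.

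### 5.2 Smoothness Does Not Replace Uniformity

For $j\ge1$, let $D_j$ be the disc of diameter $8^{-j}$ centered at $(j,1)$. Place in $D_j$ finitely many disjoint concentric circles of total length $2^{-j}$. Let $\mathbb G$ be the union of all the circles, and let $P=\mu$ be arc length. Assumption 3.1 holds with $d=1$ and $f\equiv1$, where $\rho_g=\infty$ between different circles. The GNN weights are bounded and all derivatives of $f$ vanish, so Assumption F.1 of Wang et al. holds too.

Choose $j$ with $8^{-j}<h\le8^{1-j}$, and put $p=P(D_j)=2^{-j}\ge h^{1/3}/2$. Since $Np\to\infty$, Chebyshev's inequality shows that $D_j$ contains at least $Np/2$ sample points with probability tending to one. On that event $\hat f\ge p/(2\sqrt{2\pi e}\,h)$ on $D_j$. Hence

$$
\int\hat f\,dP\ge\frac{p^2}{2\sqrt{2\pi e}\,h}\ge\frac{h^{-1/3}}{8\sqrt{2\pi e}}\longrightarrow\infty .
$$

Consistency fails under both readings of the $L_1$ norm, and so does the rate.

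## 6 Conclusion

Each component of LGKDE is an average of rescaled binomial proportions. This reduces its consistency to the fact that small balls have nearly Euclidean volume. The resulting proof applies exactly when the theorem is true, and a second-order estimate of the same balls gives the rate.

## Appendix A Symbols and Notation

| Symbol | Meaning |
|---|---|
| $\rho,\ B(G,r)$ | MMD distance and its closed ball |
| $\rho_g,\ B_g(G,r)$ | Geodesic distance and its closed ball |
| $v(r)$ | Euclidean ball volume $\omega_dr^d$ |
| $q_r,\ \hat q_r$ | Normalized ball probability and count, Eq. (2) |
| $R=h\xi$ | Random radius, with $\xi^2\sim\chi^2_{d+2}$ |
| $\beta$ | $\sup_{r>0}\int q_r\,dP$, which is finite under (U) |

## Appendix B Details of the Theoretical Analysis

### B.1 Preliminaries

Besides elementary inequalities and integration, we use two textbook facts.

- **Normal coordinates.** For $s$ below the injectivity radius at $G$, which is positive, $\exp_G$ maps $\{|u|\le s\}$ diffeomorphically onto $B_g(G,s)$. The volume density $J_G$ in these coordinates is smooth, and $J_G(0)=1$.
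- **Vitali's theorem.** On a probability space, a uniformly integrable sequence that converges almost surely converges in $L_1$. Conversely, an $L_1$-convergent sequence is uniformly integrable.

When the $q_r$ are uniformly bounded, bounded convergence suffices for Theorem 4.1.

### B.2 Proof of Theorem 4.1 (Consistency)

**1. Small balls.** Fix $G$. By continuity of $f$, as $s\to0$,

$$
P(B_g(G,s))=\int_{|u|\le s}f(\exp_Gu)\,J_G(u)\,du=v(s)\big(f(G)+o(1)\big). \tag{5}
$$

Assumption 3.1 ii) gives $B_g(G,r)\subseteq B(G,r)\subseteq B_g(G,(1+o(1))r)$. Hence $q_r(G)\to f(G)$ as $r\to0$.

**2. Binomial variance.** Now let $G\sim P$, $\xi$ and the sample be independent, and put $R=h\xi$. Given $(G,R)$, the count $Nv(R)\hat q_R(G)$ is binomial with mean $Nv(R)q_R(G)$, and its variance is at most its mean. Integrating first over $G$ and then using (4),

$$
\mathbb E\big(\hat q_R(G)-q_R(G)\big)^2
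\le\mathbb E\,\frac{q_R(G)}{Nv(R)}
\le\frac\beta N\,\mathbb E\,\frac1{v(R)}
\le\frac\beta{Nh^d}. \tag{6}
$$

**3. Averaging.** By (4), Jensen's inequality and (6),

$$
\mathbb E\int|\phi_h-f|\,dP
\le\mathbb E\,|\hat q_R(G)-f(G)|
\le\sqrt{\frac\beta{Nh^d}}+\mathbb E\,|q_{h\xi}(G)-f(G)|. \tag{7}
$$

As $h\to0$, Step 1 gives $q_{h\xi}(G)\to f(G)$ almost surely. These variables are uniformly integrable, by (U) applied conditionally on $\xi$. So both terms on the right of (7) tend to zero for $h=h_k$. Finally, $|\hat f-f|\le\sum_k|\phi_{h_k}-f|$ for any weights. This gives convergence in mean, and Markov's inequality gives convergence in probability. ∎

### B.3 Proof of Theorem 4.2 (Convergence Rate)

All implied constants here are independent of $G$. Taylor's formula along geodesics and the bound on $J_G$ give, for $|u|\le r_0$,

$$
f(\exp_Gu)J_G(u)=f(G)+\langle\nabla f(G),u\rangle+O(|u|^2).
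$$

The linear term integrates to zero over a centered ball. So for $s\le r_0$, the $o(1)$ in (5) is $O(s^2)$.

Choose $r_1>0$ with $r_1+Cr_1^3\le r_0$. For $r\le r_1$,

$$
B_g(G,r)\subseteq B(G,r)\subseteq B_g(G,r+Cr^3),\qquad v(r+Cr^3)=v(r)\big(1+O(r^2)\big),
$$

and therefore $q_r=f+O(r^2)$. For $r>r_1$ we have $q_r\le1/v(r_1)$. Thus $\beta<\infty$, and there is a constant $A$ with $|q_r-f|\le Ar^2$ for all $r>0$.

Apply Jensen's inequality to the square. Since $\hat q_R(G)$ has conditional mean $q_R(G)$ given $(G,R)$,

$$
\mathbb E\int(\phi_h-f)^2\,dP
\le\mathbb E\big(\hat q_R(G)-q_R(G)\big)^2+\mathbb E\big(q_R(G)-f(G)\big)^2
\le\frac\beta{Nh^d}+A^2h^4\,\mathbb E\xi^4 .
$$

Here $\mathbb E\xi^4=(d+2)(d+4)$. The inequality $(\hat f-f)^2\le\sum_k(\phi_{h_k}-f)^2$ finishes the proof. ∎

### B.4 Proof of Proposition 4.3 (Necessity)

Write $h=h(N)=N^{-1/(4d)}$, so that $\hat f=\phi_h$. Let $m_N(G)=\int K_h(\rho(G,G'))\,dP(G')$ be its mean. The summands of $\phi_h(G)$ are independent and lie in $[0,h^{-d}]$, so

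$$
\mathbb E\int|\phi_h-m_N|\,dP\le\frac{h^{-d}}{\sqrt N}=N^{-1/4}.
$$

With the hypothesis, this shows that the deterministic sequence $m_N$ converges to $f$ in $L_1(P)$. It is therefore uniformly integrable.

Given $0<r\le1$, choose $N$ with $h(N+1)<r\le h(N)$. Then $h(N)^d\le2r^d$. So $K_{h(N)}(s)\ge c/v(r)$ for $s\le r$, where $c=\tfrac12\omega_d(2\pi)^{-d/2}e^{-1/2}$. It follows that $q_r\le m_N/c$. For $r>1$ we have $q_r\le1/\omega_d$. These two bounds give (U). ∎

### B.5 Proof of Corollary 4.4 (Base Measure)

Fix $G$. Step 1 of B.2 and the bound $q_r\le1/v(r)$ show that $\sup_rq_r(G)<\infty$. Run Steps 2 and 3 at this fixed $G$, with this supremum in place of $\beta$. They give $\mathbb E|\phi_h(G)-f(G)|\to0$ for $h=h_k$. Since $0\le(f-\phi_h)_+\le f$, dominated convergence yields

$$
\mathbb E\int|\phi_h-f|\,d\mu=2\int\mathbb E(f-\phi_h)_+\,d\mu+\kappa(h)-1\longrightarrow0 .
$$

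Summing over $k$ proves the first claim.

For the second, (3) gives $\kappa(h)=\mathbb E[\mu(B(G,h\xi))/v(h\xi)]$ with $G\sim P$. The ratio tends to one by Step 1 with $f$ replaced by $1$. For $h\le1$ it is bounded by the integrable variable $Ce^{C\xi}$. Hence $\kappa(h)\to1$. ∎

### B.6 Remark on Other Kernel Profiles

Let $K_h(s)=h^{-d}\psi(s/h)$. Suppose $\psi$ is $C^1$, vanishes at infinity, and satisfies $\int_{\mathbb R^d}\psi(|u|)\,du=1$ and $\int_0^\infty(1+t^d)|\psi'(t)|\,dt<\infty$.

If $\psi$ is nonincreasing, then $-v(t)\psi'(t)$ is a probability density by Tonelli's theorem. Identity (3) holds for $\xi$ with this density, and $K_h(0)=\psi(0)h^{-d}$. So B.2 applies with a different constant.

Otherwise, splitting $\psi'$ into its negative and positive parts gives $\psi=(1+a)\psi_1-a\psi_2$, where $a>0$ and $\psi_1,\psi_2$ are nonincreasing profiles of the same kind. The estimator is linear in $\psi$, so Theorem 4.1 holds for $\psi$. Theorem 4.2 also holds if $\int_0^\infty t^{d+4}|\psi'(t)|\,dt<\infty$.

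## Discussion of Limitations

Like the original proof, ours fixes the encoder. Training it on the reference sample would make $\rho$, $\mu$ and $f$ random, which is a different problem. Condition (U) is sharp for consistency, but the hypotheses of Theorem 4.2 are only shown to be sufficient. We do not address the robustness and generalization bounds of Wang et al.
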